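\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\title{Sharp transportation distance bounds for multivariate\\ stochastic dominance constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\dist}{dist}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\D}{{\rm D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
A multivariate stochastic dominance constraint requires every nonnegative weighted sum of a $d$-dimensional outcome to dominate the same weighted sum of a benchmark. For $d=1$, Dentcheva and Yi showed that the transportation distance to the set of second-order dominating distributions equals the largest violation $\delta$ of the constraint. We determine what replaces this identity for $d\geq2$. For outcomes in the unit cube and dominance of any order $r\geq2$, the distance is at most $C\delta^{2/(d+1)}$ with an absolute constant $C$, and the exponent is optimal. No constraint qualification is needed, and boundedness can be replaced by a moment of order greater than one. If the coordinates are revealed over time and the transport must be non-anticipative, the optimal exponent is $2/(d+2)$. For first-order dominance, the critical exponent is $\min\{1/2,2/(d+1)\}$. We also prove that the minimax rate for estimating the second-order distance from $n$ observations is $n^{-\min\{1/2,2/(d+1)\}}$, and that the empirical distributions attain it. The main tool is a maximal inequality, which bounds all realized shortfalls of a random vector by a power of their expected values.
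\end{abstract}

\section{Introduction}

Stochastic dominance compares random outcomes through their entire distributions and expresses the common preferences of a class of decision makers; see \cite{MS,DRbook}. Its use as a constraint in optimization goes back to \cite{DR03}. When a decision produces several outcomes at once, a standard model is that of \cite{DR09}:
\begin{equation}
\label{p:main}
\min\, f(x)\quad\text{s.t. }\ \ip{c}{G(x)}\succeq_{(2)}\ip{c}{Y}\ \text{ for all } c\in S,\quad x\in\Xc .
\end{equation}
Here the outcome $G(x)$ and the benchmark $Y$ are random vectors in $\Rb^d$, the relation $\succeq_{(2)}$ is second-order dominance, and $S$ is the simplex of nonnegative weights with sum one. The same relation compares reward streams in multi-stage problems, where the weights encode discount factors \cite{DR08}. Cutting-surface and sampling methods for \eqref{p:main} are developed in \cite{HM,HHM,DW}. They measure infeasibility by the violation of individual shortfall inequalities. For an outcome $X$, the largest violation is
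\[
\D(X,Y)=\sup_{c\in S,\ \eta\in\Rb}\Big(\Eb[(\eta-\ip cX)_+]-\Eb[(\eta-\ip cY)_+]\Big).
\]

A small violation does not by itself show that an acceptable outcome is near. Dentcheva and Yi \cite{DY} proposed to measure infeasibility by the Monge--Kantorovich distance to the set $A_2(Y)$ of outcomes dominating $Y$, and to relax the constraint by solving
\begin{equation}
\label{p:relaxed}
\min_{x\in\Xc}\ f(x)+\alpha\dist\big(G(x),A_2(Y)\big).
\end{equation}
Their main theorem states that the two measures coincide for scalar outcomes: $\dist(X,A_2(Y))=\D(X,Y)$. Among their motivations are multi-stage problems, in which the benchmark is a process. For vectors and processes, however, the scalar theorem provides a separate correction for each weight $c$, and these corrections need not come from one random vector.

In this paper, we find the cost of making all the corrections at once. For random vectors in the unit cube, we prove that
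\begin{equation}
\label{e:intro}
\D(X,Y)\ \leq\ \dist(X,A_2(Y))\ \leq\ C\,\D(X,Y)^{2/(d+1)},
\end{equation}
where $C$ is an absolute constant, and that the exponent is optimal for every $d$. Thus a feasibility tolerance of order $\eps^{(d+1)/2}$ is both sufficient and, in general, necessary to certify that an outcome is within distance $\eps$ of a dominating one. The correction behind the upper bound is explicit. The result holds for every order $r\geq2$ and extends to unbounded outcomes.

We then solve three related problems. In the multi-stage setting, a correction may not use future information, and we show that the optimal exponent drops to $2/(d+2)$. When the distributions are known through $n$ observations, the optimal error in estimating the distance is of order $n^{-1/2}$ for $d=2,3$ and $n^{-2/(d+1)}$ for $d\geq4$, without logarithmic factors. Finally, for first-order dominance the critical exponent remains $2/(d+1)$ for $d\geq3$, but it is $1/2$ in the plane.

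Earlier error bounds for dominance constraints concern the decision space and rely on a Slater-type condition; see, e.g., \cite{LX}. Transportation distances for the multivariate convex order are studied in \cite{GRST,ACJ,KKRW}, and transport relaxations of the coordinatewise first-order relation in \cite{Rioux,MW,Light}. Those orders are described by couplings. The order in \eqref{p:main} is defined through one-dimensional projections, and their results do not apply to it. The closest analogue of \eqref{e:intro} is the quantitative Cram\'er--Wold theorem \cite{BG,NWS}. It compares two given distributions through their projections, whereas here the second distribution has to be constructed.

Our proofs borrow several classical ideas. The scalar correction is the deductible of insurance theory \cite{GS}. The packing estimate is a version, in Minty's coordinates \cite{Minty}, of the argument of Dudley \cite{Dudley} and of Bronshtein and Ivanov \cite{BI} for approximating convex bodies. Coverings by caps originate in the study of floating bodies \cite{BL}. We combine them with a Vitali-type selection, which handles arbitrary distributions and all scales at once.

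Section \ref{s:sd} fixes the notation, and section \ref{s:max} contains the maximal inequality. The upper and lower bounds are proved in sections \ref{s:upper} and \ref{s:lower}. Section \ref{s:multi} treats multi-stage problems, section \ref{s:sample} treats sampling, and section \ref{s:first} treats first-order dominance.

\section{Multivariate Stochastic Dominance}
\label{s:sd}

We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $|\cdot|$ for the Euclidean norm. Inequalities between vectors are coordinatewise. Let $\one=(1,\dots,1)$ and
\[
S=\{c\in\Rb^d_+:\ip c\one=1\},\qquad Q=[0,1]^d,\qquad \theta=\frac2{d+1},\qquad \beta=\min\Big(\frac12,\theta\Big).
\]
We assume $d\geq2$ unless stated otherwise. The letter $C$ denotes an absolute constant, whose value may change from line to line. All random vectors are integrable, and the probability space is atomless. For $c\in S$ and $\eta\in\Rb$, the distribution function and the shortfall function of $X$ are
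\[
H_X(c,\eta)=P(\ip cX\leq\eta),\qquad
F_X(c,\eta)=\Eb[(\eta-\ip cX)_+]=\int_{-\infty}^\eta H_X(c,t)\,dt .
\]

\begin{definition}
A random vector $Z$ dominates $Y$ in the first order if $H_Z\leq H_Y$. It dominates $Y$ in the real order $r\geq2$ if
\[
\Eb\big[(\eta-\ip cZ)_+^{r-1}\big]\leq\Eb\big[(\eta-\ip cY)_+^{r-1}\big]\quad\text{for all } c\in S,\ \eta\in\Rb .
\]
The set of vectors dominating $Y$ in the order $r$ is denoted by $A_r(Y)$.
\end{definition}

Second-order dominance orders the expected values of all convex non-increasing functions of $\ip cZ$ and $\ip cY$. Hence $A_1(Y)\subset A_2(Y)\subset A_r(Y)$ for $r\geq2$.

The Monge--Kantorovich distance $W(X,Z)$ is the minimum of $\Eb\|X'-Z'\|$ over all pairs in which $X'$ is distributed as $X$ and $Z'$ as $Z$. We define
\[
\dist(X,A_r(Y))=\inf_{Z\in A_r(Y)}W(X,Z),\qquad
\D_r(X,Y)=\sup_{c\in S}\ \dist\big(\ip cX,A_r(\ip cY)\big).
\]
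Both quantities depend only on the distributions, so we may replace $X$ by a copy when we need a coupling or an independent randomization. Since $|\ip cx|\leq\|x\|$ for $c\in S$, we have
\begin{equation}
\label{e:trivial}
\D_r(X,Y)\leq\dist(X,A_r(Y)).
\end{equation}
Also, $\D_r\leq\D_2\leq\D_1$ for $r\geq2$. The scalar theorem of \cite{DY} gives
\begin{equation}
\label{e:D2}
\D_2(X,Y)=\sup_{c\in S,\ \eta\in\Rb}\big(F_X(c,\eta)-F_Y(c,\eta)\big)=\D(X,Y).
\end{equation}
On the line, $W$ is the $L_1$-distance between distribution functions, and the minimum of two distribution functions is again one. Therefore
\begin{equation}
\label{e:D1}
\D_1(X,Y)=\sup_{c\in S}\int_\Rb\big(H_X(c,\eta)-H_Y(c,\eta)\big)_+\,d\eta .
\end{equation}

\begin{lemma}
\label{l:basic}
Let $Y$ take values in a compact set $\Gamma\subset Q$.
\begin{itemize}
\item[\rm(i)] If $Z\in A_r(Y)$, then almost surely $\ip cZ\geq\min_{y\in\Gamma}\ip cy$ for all $c\in\Rb^d_+$.
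\item[\rm(ii)] For every $Z$ and $c\in S$, the function $F_Z(c,\cdot)-F_Y(c,\cdot)$ is non-increasing on $[1,\infty)$. In particular, $Z\in A_2(Y)$ whenever $F_Z\leq F_Y$ for $\eta\leq1$.
\end{itemize}
\end{lemma}
\begin{proof}
For fixed $c\in S$ and $\eta<\min_\Gamma\ip cy$, dominance forces $P(\ip cZ<\eta)=0$. We apply this to a countable dense set of such pairs and obtain (i) by continuity and homogeneity. Statement (ii) holds because $H_Y(c,\eta)=1$ for $\eta\geq1$.
\end{proof}

\section{Maximal inequality for the shortfall}
\label{s:max}

We first bound the number of points in the cube that are separated from each other by weights from $S$.

\begin{definition}
A finite family of triples $(c^i,x^i,h_i)\in S\times Q\times(0,1]$ is \emph{separated} if
\[
\ip{c^i-c^j}{x^j-x^i}\geq\tfrac18\max(h_i,h_j)\quad\text{for all } i\neq j .
\]
\end{definition}

\begin{lemma}
\label{l:packing}
Every separated family has the following properties.
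\begin{itemize}
\item[\rm(i)] $\sum_i h_i^{(d-1)/2}\leq26^{d-1}$.
\item[\rm(ii)] For $0<t\leq\gamma$, the number of indices with $h_i\geq t$ and $c^i_d\leq\gamma$ is at most $36^{d-1}\gamma^{1/2}t^{-(d-1)/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
We begin with an auxiliary claim. Let $m\geq0$, let $t_i\in(0,1]$, and let $b^i,u^i\in\Rb^m$ satisfy $\|b^i\|_1\leq1$ and $\|u^i\|\leq1$. Then
\begin{equation}
\label{e:claim}
\ip{b^i-b^j}{u^j-u^i}\geq\max(t_i,t_j)\ \text{ for all } i\neq j
\quad\Longrightarrow\quad \sum_i t_i^{m/2}\leq9^m .
\end{equation}
For $m=0$, there is at most one index. For $m\geq1$, put $z^i=u^i-mb^i$. The inequality $|a+a'|^2\geq4\ip a{a'}$ gives $|z^i-z^j|^2\geq4m\max(t_i,t_j)$, and hence $\|z^i-z^j\|\geq\sqrt{t_i}+\sqrt{t_j}$. The open cubes with centers $z^i$ and side lengths $2\sqrt{t_i}$ are therefore disjoint. They lie in the $\ell_1$-ball of radius $3m$, whose volume is $(6m)^m/m!\leq18^m$. This proves \eqref{e:claim}.

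Now let $m=d-1$, $b^i=(c^i_2,\dots,c^i_d)$, and $u^i=(x^i_2-x^i_1,\dots,x^i_d-x^i_1)$. Since $c^i-c^j$ is orthogonal to $\one$, we have $\ip{c^i-c^j}{x^j-x^i}=\ip{b^i-b^j}{u^j-u^i}$. Statement (i) follows from \eqref{e:claim} with $t_i=h_i/8$, because $9\sqrt8<26$.

In (ii), we may assume $t\leq1$. For the indices in question, the numbers $u^i_m-b^i_m/\gamma$ lie in $[-2,1]$. We divide this interval into at most $7\sqrt{\gamma/t}$ parts of length at most $\frac12\sqrt{t/\gamma}$. If the numbers for $i$ and $j$ fall into the same part, then
\[
(b^i_m-b^j_m)(u^j_m-u^i_m)\leq\frac\gamma4\Big(u^j_m-u^i_m+\frac{b^i_m-b^j_m}{\gamma}\Big)^2\leq\frac t{16}.
\]
Within one part, the first $m-1$ coordinates thus satisfy the hypothesis of \eqref{e:claim} with $t_i=t/16$. Each part contains at most $36^{d-2}t^{-(d-2)/2}$ indices, and (ii) follows.
\end{proof}

The next lemma covers a level set of a maximal function by half-spaces that come from a separated family.

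\begin{lemma}
\label{l:covering}
Let $X$ take values in $Q$, let $\Lambda\subset S\times[0,1]$ be nonempty, and let $w:\Lambda\to\Rb$ satisfy $\inf w>0$. Define
\[
\Psi(x)=\sup_{(c,\eta)\in\Lambda}\frac{(\eta-\ip cx)_+}{w(c,\eta)} .
\]
For every $\lambda>0$, there are a separated family $(c^i,x^i,h_i)$ and numbers $\eta_i$ such that $(c^i,\eta_i)\in\Lambda$, $h_i>\lambda w(c^i,\eta_i)$, and
\begin{equation}
\label{e:covering}
P\big(\lambda<\Psi(X)\leq\tfrac98\lambda\big)\leq\sum_i\min\Big(H_X(c^i,\eta_i),\ \frac{2F_X(c^i,\eta_i)}{h_i}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The function $\Psi$ is Lipschitz continuous. Let $E=\{x\in Q:\lambda<\Psi(x)\leq\frac98\lambda\}$. For each $x\in E$, we choose $(c_x,\eta_x)\in\Lambda$ such that
\[
h_x:=\eta_x-\ip{c_x}x>\lambda w(c_x,\eta_x).
\]
Then $\lambda\inf w<h_x\leq1$. For any $y\in E$, the upper bound on $\Psi(y)$ gives $\eta_x-\ip{c_x}y\leq\frac98h_x$, that is,
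\begin{equation}
\label{e:almost}
\ip{c_x}{y-x}\geq-h_x/8\quad\text{for all } x,y\in E .
\end{equation}
Consider the half-space $B_x=\{y:\ip{c_x}{y-x}\leq h_x/2\}$, which contains $x$. On $B_x$, we have $\eta_x-\ip{c_x}y\geq h_x/2$. Hence $P(X\in B_x)$ is at most $H_X(c_x,\eta_x)$ and at most $2F_X(c_x,\eta_x)/h_x$.

We select $x^1,x^2,\dots$ successively. As long as $E\setminus\bigcup_{l<i}B_{x^l}$ is nonempty, we choose $x^i$ in this set so that $h_{x^i}$ is at least one half of the supremum of $h_x$ over the set. Let $c^i,\eta_i,h_i$ be the data attached to $x^i$. For $i<j$, we have $x^j\notin B_{x^i}$ and $h_j\leq2h_i$. Using \eqref{e:almost}, we obtain
\[
\ip{c^i}{x^j-x^i}+\ip{c^j}{x^i-x^j}\geq\frac{h_i}2-\frac{h_j}8\geq\frac{h_i}4\geq\frac18\max(h_i,h_j).
\]
The selected triples are therefore separated. Since the numbers $h_i$ are bounded away from zero, Lemma~\ref{l:packing}(i) shows that the selection stops. The half-spaces $B_{x^i}$ then cover $E$, which gives \eqref{e:covering}.
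\end{proof}

\begin{theorem}
\label{t:maximal}
Let $X$ take values in $Q$. There are nonnegative random variables $M_1$ and $M_2$, both functions of $X$, such that almost surely, for all $c\in S$ and $\eta\leq1$,
\begin{equation}
\label{e:maximal}
(\eta-\ip cX)_+\leq M_1\,H_X(c,\eta)^{2/(d-1)}
\quad\text{and}\quad
(\eta-\ip cX)_+\leq M_2\,F_X(c,\eta)^{2/(d+1)} .
\end{equation}
For all $\lambda>0$, they satisfy
\[
P(M_1>\lambda)\leq(C/\lambda)^{(d-1)/2},\qquad P(M_2>\lambda)\leq(C/\lambda)^{(d+1)/2}.
\]
In particular, $\Eb[M_2]\leq C$ for all $d\geq2$, and $\Eb[M_1]\leq C$ for all $d\geq4$.
\end{theorem}
\begin{proof}
For $\eps>0$, we apply Lemma~\ref{l:covering} with $\Lambda=S\times[0,1]$ and $w=\max(\eps,F_X)^\theta$, and denote the maximal function by $\Psi_\eps$. The selected triples satisfy $F_X(c^i,\eta_i)\leq(h_i/\lambda)^{(d+1)/2}$. Lemma~\ref{l:packing}(i) yields
\[
P\big(\lambda<\Psi_\eps(X)\leq\tfrac98\lambda\big)\leq2\lambda^{-(d+1)/2}\sum_ih_i^{(d-1)/2}\leq2\cdot26^{d-1}\lambda^{-(d+1)/2}.
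\]
Adding these estimates for the levels $(9/8)^l\lambda$, $l\geq0$, we get $P(\Psi_\eps(X)>\lambda)\leq(26^2/\lambda)^{(d+1)/2}$. As $\eps\downarrow0$, the variables $\Psi_\eps(X)$ increase to a limit $M_2$ with the same tail bound. On the event $\{M_2<\infty\}$, we have $(\eta-\ip cX)_+\leq M_2\max(\eps,F_X(c,\eta))^\theta$ for all $(c,\eta)\in\Lambda$ and all $\eps>0$. This proves the second inequality in \eqref{e:maximal}, the case $\eta<0$ being trivial.

For $M_1$, we use $w=\max(\eps,H_X)^{2/(d-1)}$. Then $H_X(c^i,\eta_i)\leq(h_i/\lambda)^{(d-1)/2}$, so the right side of \eqref{e:covering} is at most $26^{d-1}\lambda^{-(d-1)/2}$. The rest of the argument is the same. Finally, a tail bound $(C/\lambda)^a$ with $a\geq3/2$ implies that the expected value is at most $3C$.
\end{proof}

\section{Upper bound of the transportation distance}
\label{s:upper}

For a random vector $X$ and $\delta>0$, we define
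\begin{align*}
K_\delta&=\{z\in\Rb^d:\ \ip cz\geq\eta\ \text{ for all } (c,\eta)\in S\times\Rb \text{ with } F_X(c,\eta)\leq\delta\},\\
T_\delta(x)&=\sup\{(\eta-\ip cx)_+:\ c\in S,\ F_X(c,\eta)\leq\delta\}.
\end{align*}
Thus $T_\delta(x)$ is the smallest $t\geq0$ such that $x+t\one\in K_\delta$.

\begin{lemma}
\label{l:correction}
Let $r\geq2$ and $\delta>\D_r(X,Y)$. If $Z\geq X$ and $Z\in K_\delta$ almost surely, then $Z\in A_r(Y)$.
\end{lemma}
\begin{proof}
Fix $c\in S$ and choose $t$ with $F_X(c,t)=\delta$. Then $\ip cZ\geq\max(\ip cX,t)$, so $F_Z(c,\eta)=0$ for $\eta\leq t$. For $\eta>t$ and every real $s$, we have $(\eta-\max(s,t))_+=(\eta-s)_+-(t-s)_+$. Taking expected values, we obtain
\[
F_Z(c,\eta)\leq\big(F_X(c,\eta)-\delta\big)_+\quad\text{for all }\eta\in\Rb .
\]
By the choice of $\delta$, some scalar variable $V\in A_r(\ip cY)$ satisfies $W(V,\ip cX)\leq\delta$. Since $s\mapsto(\eta-s)_+$ is nonnegative and 1-Lipschitz, $\Eb[(\eta-V)_+]\geq(F_X(c,\eta)-\delta)_+$. Hence $\ip cZ$ dominates $V$ in the second order, and therefore in the order $r$. By transitivity, $\ip cZ\in A_r(\ip cY)$.
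\end{proof}

\begin{theorem}
\label{t:upper}
Let $r\geq2$, $q>1$, $\sigma>0$, and $\Eb\|X\|^q\leq\sigma^q$. For every benchmark $Y$,
\begin{equation}
\label{e:upper}
\D_r(X,Y)\leq\dist(X,A_r(Y))\leq\D_r(X,Y)+C_q\,\sigma^{\frac{d-1}{d+1}}\,\D_r(X,Y)^{\frac2{d+1}},
\end{equation}
where $C_q$ depends only on $q$. If $X$ and $Y$ take values in $Q$, then
\[
\dist(X,A_r(Y))\leq C\,\D_r(X,Y)^{2/(d+1)} .
\]
\end{theorem}
\begin{proof}
The first inequality is \eqref{e:trivial}. Fix $\delta>\D_r(X,Y)$. Since $F_X(c,\eta)\geq\eta-\sigma$, the condition $F_X(c,\eta)\leq\delta$ implies $\eta\leq\sigma+\delta$. Replacing $\eta$ by $\min(\eta,\sigma)$, we see that $T_\delta(X)\leq\delta+T$, where
\[
T=\sup\{(\eta-\ip cX)_+:\ c\in S,\ \eta\leq\sigma,\ F_X(c,\eta)\leq\delta\}.
\]
Let $\Omega_0=\{\|X\|\leq\sigma\}$ and $\Omega_k=\{2^{k-1}\sigma<\|X\|\leq2^k\sigma\}$ for $k\geq1$. Put $p_k=P(\Omega_k)$ and $R_k=2^{k+1}\sigma$, and consider $k$ with $p_k>0$. Conditionally on $\Omega_k$, the vector $X'=(X+2^k\sigma\one)/R_k$ takes values in $Q$. For a pair $(c,\eta)$ in the definition of $T$, the level $\eta'=(\eta+2^k\sigma)/R_k$ is at most 1, and the conditional shortfall of $X'$ at $(c,\eta')$ is at most $\delta/(p_kR_k)$. Theorem~\ref{t:maximal}, applied to the conditional distribution, gives
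\[
p_k\,\Eb[T\mid\Omega_k]\leq Cp_kR_k\Big(\frac\delta{p_kR_k}\Big)^\theta=C(p_kR_k)^{1-\theta}\delta^\theta .
\]
We have $p_0R_0\leq2\sigma$, and Markov's inequality gives $p_kR_k\leq4\sigma\,2^{-(k-1)(q-1)}$ for $k\geq1$. Since $1-\theta\geq1/3$, summation yields
\[
\Eb[T_\delta(X)]\leq\delta+C_q\sigma^{1-\theta}\delta^\theta .
\]
By Lemma~\ref{l:correction}, the vector $X+T_\delta(X)\one$ belongs to $A_r(Y)$. Letting $\delta\downarrow\D_r(X,Y)$, we obtain \eqref{e:upper}. For vectors in $Q$, we take $q=2$ and $\sigma=1$, and use $\D_r(X,Y)\leq1$.
\end{proof}

The corrected outcome $X+T_\delta(X)\one$ depends on the benchmark only through $\delta$. When $X$ has finitely many realizations, each value $T_\delta(x)$ is obtained from one linear programming problem, because $F_X$ is then convex and piecewise linear in $(c,\eta)$.

\section{Lower bound of the transportation distance}
\label{s:lower}

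To show that the exponent is optimal, we place the benchmark on a paraboloid. Every point of this surface is the worst outcome for some weight, but each single weight detects only a small part of the surface.

\begin{lemma}
\label{l:paraboloid}
For every $d\geq1$, there is a random vector $V$ with values in a compact set $\Gamma\subset[\frac14,\frac34]^d$ such that:
\begin{itemize}
\item[\rm(i)] every $v\in\Gamma$ minimizes $\ip{c(v)}{\cdot}$ over $\Gamma$ for some $c(v)\in S$;
\item[\rm(ii)] for all $c\in S$ and $h>0$,
\[
\int_\Rb\big(H_V(c,\eta+h)-e\,H_V(c,\eta)\big)_+\,d\eta\leq(137\,d\,h)^{(d+1)/2}.
\]
\end{itemize}
Consequently, for all $c\in S$, $\eta\in\Rb$, and $h>0$,
\begin{equation}
\label{e:doubling}
F_V(c,\eta+h)\leq e\,F_V(c,\eta)+(137\,d\,h)^{(d+1)/2}.
\end{equation}
\end{lemma}
\begin{proof}
For $d=1$, we take $V=1/2$; the integral equals $h$. Let $m=d-1\geq1$. For $u\in[0,1]^m$, define
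\[
v(u)=\Big(\frac12+\frac{|u|^2}{8m}\Big)\one-\frac14(0,u_1,\dots,u_m).
\]
Let $\Gamma$ be the range of this map, and let $V=v(U)$ with $U$ uniform on $[0,1]^m$. The weight $c\in S$ whose last $m$ coordinates are $u/m$ satisfies
\[
\ip c{v(u')}=\frac12+\frac{|u'-u|^2-|u|^2}{8m},
\]
which proves (i).

Now fix any $c\in S$. The function $g(u)=\ip c{v(u)}$ is the sum of $|u|^2/(8m)$ and an affine function. Let $u^0$ be its minimizer on $[0,1]^m$ and let $\eta_0=g(u^0)$. Then $g(u)\geq\eta_0+|u-u^0|^2/(8m)$ on $[0,1]^m$. The number $\psi(t)=H_V(c,\eta_0+t)$ is the volume of the set $L_t=\{u\in[0,1]^m:g(u)\leq\eta_0+t\}$. The Euclidean unit ball has volume at most $(2\pi e/m)^{m/2}$, so
\[
\psi(t)\leq(16\pi e\,t)^{m/2}\leq(137\,t)^{m/2}\quad\text{for } t\geq0 .
\]
By convexity, the contraction with center $u^0$ and ratio $\lambda\in(0,1]$ maps $L_t$ into $L_{\lambda t}$. Thus $\psi(\lambda t)\geq\lambda^m\psi(t)$. For $t\geq mh$, this gives $\psi(t+h)\leq(1+1/m)^m\psi(t)\leq e\,\psi(t)$. The integrand in (ii) therefore vanishes unless $-h\leq\eta-\eta_0\leq mh$. This interval has length $(m+1)h$, and the integrand is at most $(137(m+1)h)^{m/2}$ on it. This proves (ii). Integrating the distribution functions, we obtain \eqref{e:doubling}.
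\end{proof}

\begin{theorem}
\label{t:lower}
For every $\delta\in(0,1]$, there are random vectors $X$ and $Y$ with values in $Q$ such that, for $r=1$ and for all $r\geq2$,
\[
\D_r(X,Y)\leq\delta\quad\text{and}\quad\dist(X,A_r(Y))\geq\frac{\delta^{2/(d+1)}}{411\,d}.
\]
\end{theorem}
\begin{proof}
Let $h=\delta^\theta/(137d)$ and let $Y=V$ be the vector of Lemma~\ref{l:paraboloid}. Making the choice independently of $V$, we set $X=V-h\one$ with probability $1/3$ and $X=\one$ with probability $2/3$. Then $H_X(c,\eta)=\frac13H_V(c,\eta+h)$ for $\eta<1$, and $H_X=H_Y=1$ for $\eta\geq1$. Formula \eqref{e:D1} and Lemma~\ref{l:paraboloid}(ii) give $\D_r(X,Y)\leq\D_1(X,Y)\leq\delta$.

Consider any coupling of $X$ with a vector $Z\in A_r(Y)$. When $X=v-h\one$ with $v\in\Gamma$, Lemma~\ref{l:basic}(i) and Lemma~\ref{l:paraboloid}(i) show that almost surely
\[
\|Z-X\|\geq\ip{c(v)}{Z-v}+h\geq h .
\]
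Hence $\Eb\|Z-X\|\geq h/3$.
\end{proof}

Theorems \ref{t:upper} and \ref{t:lower} determine the worst-case distance for every $\delta\in(0,1]$ up to a factor of order $d$. In particular, no constant multiple of the violation bounds the distance, even for $d=2$.

\section{Multi-stage problems}
\label{s:multi}

Let $\Fc_1\subset\dots\subset\Fc_d$ be a filtration, and let $X_k$ be the $\Fc_k$-measurable reward accumulated up to stage $k$, with $X_0=0$. For discount factors $1=\rho_1\geq\dots\geq\rho_d\geq\rho_{d+1}=0$, we have
\[
\sum_{k=1}^d\rho_k(X_k-X_{k-1})=\sum_{k=1}^d(\rho_k-\rho_{k+1})X_k .
\]
The vectors of differences $\rho_k-\rho_{k+1}$ fill the simplex $S$. Hence the discounted dominance of \cite{DR08}, taken over all non-increasing discount sequences, is the relation $X\in A_2(Y)$.

The correction of section \ref{s:upper} uses the entire path of $X$ and cannot be carried out stage by stage. We therefore consider the non-anticipative distance
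\[
\dist_{\rm na}(X,A_r(Y))=\inf\big\{\Eb\|Z-X\|:\ Z\in A_r(Y),\ Z_k\text{ is }\Fc_k\text{-measurable for all }k\big\}.
\]
This is a causal transport problem in the spirit of \cite{BBLZ}. By Jensen's inequality, independent randomization of $Z$ does not lower its value when $r\geq2$.

\begin{theorem}
\label{t:multi}
Let $r\geq2$. If $X$ and $Y$ take values in $Q$ and $X$ is adapted to the filtration, then
\[
\dist_{\rm na}(X,A_r(Y))\leq C\,\D_r(X,Y)^{2/(d+2)} .
\]
For every $\delta\in(0,1]$, there are such vectors, with the filtration generated by $X$, for which
\[
\D_r(X,Y)\leq\delta\quad\text{and}\quad\dist_{\rm na}(X,A_r(Y))\geq\frac{\delta^{2/(d+2)}}{548\,d}.
\]
\end{theorem}
\begin{proof}
Fix $\delta$ with $\D_r(X,Y)<\delta\leq2$, and put $\eps=\delta^{2/(d+2)}$ and $h=36^2\eps$. Define
\[
\Lambda=\{(c,\eta)\in S\times[0,1]:F_X(c,\eta)\leq\delta\},\qquad
K=\{z:\ip cz\geq\eta\text{ for all }(c,\eta)\in\Lambda\}.
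\]
The set $K$ is closed, contains $\one$, and satisfies $K+\Rb^d_+=K$. Since $S\times\{0\}\subset\Lambda$ and $F_X(c,\eta)\leq\delta$ implies $\eta\leq1+\delta$, we have $K+\delta\one\subset K_\delta$. Let $e_d$ be the last unit vector. We claim that
\begin{equation}
\label{e:laststage}
P(X+h\one+se_d\notin K)\leq2\eps\,s^{-1/2}\quad\text{for } 0<s\leq1 .
\end{equation}

We apply Lemma~\ref{l:covering} with $w(c,\eta)=h+sc_d$. The event in \eqref{e:laststage} is $\{\Psi(X)>1\}$. For $\lambda\geq1$, the selected triples satisfy $h_i>\lambda h$ and $h_i>sc^i_d$. Put $t_k=2^k\lambda h$ for $k\geq0$. If $t_k\leq h_i<2t_k$, then $c^i_d\leq2t_k/s$. Lemma~\ref{l:packing}(ii) with $t=t_k$ and $\gamma=2t_k/s$ yields
\[
P\big(\lambda<\Psi(X)\leq\tfrac98\lambda\big)
\leq\sum_{k\geq0}\frac{2\delta}{t_k}\,36^{d-1}\Big(\frac{2t_k}s\Big)^{1/2}t_k^{-(d-1)/2}
\leq6\cdot36^{d-1}\delta\,s^{-1/2}(\lambda h)^{-d/2}.
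\]
We add these bounds for $\lambda=(9/8)^l$, $l\geq0$. The sum of the numbers $\lambda^{-d/2}$ is at most 9, and $36^d\delta h^{-d/2}=\eps$. This proves \eqref{e:laststage}.

To construct the correction, we consider the optimistic forecasts
\[
X^{(k)}=(X_1,\dots,X_k,2,\dots,2)+h\one,\quad k=0,\dots,d-1 .
\]
They decrease in $k$, and $X^{(0)}\in K$. Hence the events $E_k=\{X^{(k)}\notin K\}\in\Fc_k$, $1\leq k\leq d-1$, increase in $k$. Let
\[
\zeta=\inf\{s\geq0:X+h\one+se_d\in K\}\in[0,\infty].
\]
For $k<d$, we set $Z_k=2+h$ on $E_k$ and $Z_k=X_k+h$ elsewhere. At the last stage, we set $Z_d=2+h$ on $E_{d-1}$ and $Z_d=X_d+h+\zeta$ elsewhere. The vector $Z$ is adapted, and $Z\geq X$.

On $E_{d-1}$, the vector $Z$ equals the last forecast that belongs to $K$, and $\zeta\geq1$. Outside $E_{d-1}$, we have $\zeta\leq2$ and $Z=X+h\one+\zeta e_d\in K$. In both cases, $Z\in K$ and $\|Z-X\|\leq h+2\min(\zeta,1)$. By \eqref{e:laststage},
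\[
\Eb[\min(\zeta,1)]=\int_0^1P(\zeta>s)\,ds\leq4\eps .
\]
Lemma~\ref{l:correction} shows that $Z+\delta\one\in A_r(Y)$. Its cost is at most $h+8\eps+\delta\leq C\eps$. Letting $\delta\downarrow\D_r(X,Y)$ proves the upper bound.

For the lower bound, let $h=\delta^{2/(d+2)}/(137d)$, and take $V$ and $\Gamma$ from Lemma~\ref{l:paraboloid} in dimension $d-1$. Making the choices independently of $V$, we set
\[
X=\begin{cases}(V,1)&\text{with probability }1-3h,\\ (V,0)&\text{with probability }h,\\ \one&\text{with probability }2h,\end{cases}
\qquad
Y=\begin{cases}(V,1)&\text{with probability }1-3h,\\ (V+h\one,0)&\text{with probability }3h.\end{cases}
\]
Write $c=((1-\gamma)b,\gamma)$ with $0\leq\gamma<1$ and $b$ in the simplex of $\Rb^{d-1}$. For $\eta\leq1$ and $\eta'=\eta/(1-\gamma)$, inequality \eqref{e:doubling} gives
\[
F_X(c,\eta)-F_Y(c,\eta)=h(1-\gamma)\big(F_V(b,\eta')-3F_V(b,\eta'-h)\big)\leq h(137\,d\,h)^{d/2}\leq\delta .
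\]
By continuity, Lemma~\ref{l:basic}(ii), and \eqref{e:D2}, we obtain $\D_r(X,Y)\leq\D_2(X,Y)\leq\delta$.

Let $Z\in A_r(Y)$ be adapted. The variable $R=\max_{k<d}|Z_k-X_k|$ and the event $E=\{X_1<1\}$ are $\Fc_{d-1}$-measurable. On $E$, the first $d-1$ coordinates of $X$ form a point $v\in\Gamma$. Lemma~\ref{l:basic}(i) with the weight $(c(v),h)$ gives
\[
\ip{c(v)}{(Z_1,\dots,Z_{d-1})}+hZ_d\geq\ip{c(v)}v+h ,
\]
and hence $Z_d\geq1-R/h$. Moreover, $P(X_d=0\mid\Fc_{d-1})\geq h$ on $E$. Therefore
\[
\Eb\big[\|Z-X\|\,\big|\,\Fc_{d-1}\big]\geq\max(R,h-R)\geq h/2\quad\text{on } E .
\]
Since $P(E)=1-2h\geq1/2$, we conclude that $\Eb\|Z-X\|\geq h/4$.
\end{proof}

\section{Sample-based relaxations}
\label{s:sample}

We return to the distance used in problem \eqref{p:relaxed}. For a random vector $V$, let $\hat V_n$ denote a vector with the empirical distribution of $n$ independent observations of $V$.

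Empirical shortfall functions have errors of order $n^{-1/2}$, for which Theorem~\ref{t:upper} would give only the rate $n^{-1/(d+1)}$. We obtain the exact rate by using the fact that small shortfalls are estimated more accurately than large ones.

\begin{lemma}
\label{l:deviation}
Let $V$ take values in $Q$, and let $\tau=\sup_{S\times[0,1]}\big|F_{\hat V_n}^{1/2}-F_V^{1/2}\big|$. Then $\Eb[\tau^2]\leq Cd/n$.
\end{lemma}
\begin{proof}
We use chaining. For $j\geq0$, choose a $2^{-j}$-net of $S\times[0,1]$ in the $\ell_1$-norm with at most $(5\cdot2^j)^{d+1}$ points. Given $(c,\eta)$, let $(c^j,\eta_j)$ be a nearest point of this net. On $Q$, define
\[
\varphi(y)=(\eta-\ip cy)_+,\qquad \varphi_j(y)=(\eta_j-\ip{c^j}y-2^{-j})_+ .
\]
Then $\varphi_0=0$ and $(\varphi-2^{1-j})_+\leq\varphi_j\leq\varphi$. Hence $\varphi=\sum_{j\geq1}g_j$, where $g_j=\varphi_j-\varphi_{j-1}$ satisfies $|g_j|\leq\min(\varphi,2^{2-j})$. In particular,
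\[
\Eb[g_j(V)^2]\leq2^{2-j}F_V(c,\eta).
\]
As $(c,\eta)$ varies, $g_j$ ranges over at most $e^{10dj}$ functions.

By Bernstein's inequality, the sample mean of a bounded function $g$ differs from $\Eb[g(V)]$ by at most $(2s\,\Eb[g(V)^2]/n)^{1/2}+s\sup|g|/n$, with probability at least $1-2e^{-s}$. For $t\geq0$, we apply this to every possible $g_j$ with $s=j(11d+t)$. The total probability of failure is at most $2e^{-t}$. Outside this event, summation over $j$ gives
\[
|F_{\hat V_n}-F_V|\leq\sqrt{\kappa F_V}+\kappa\quad\text{on } S\times[0,1],\qquad\text{where }\kappa=C(11d+t)/n .
\]
For $a,b\geq0$, the inequality $|a-b|\leq\sqrt{\kappa b}+\kappa$ implies $|\sqrt a-\sqrt b|\leq2\sqrt\kappa$. Indeed, this is clear if $\sqrt a+\sqrt b\leq\sqrt\kappa$, and otherwise it follows on dividing by $\sqrt a+\sqrt b$. Thus $P(\tau^2>4\kappa)\leq2e^{-t}$, and integration in $t$ completes the proof.
\end{proof}

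\begin{lemma}
\label{l:relative}
Let $X$ and $Y$ take values in $Q$, and suppose that $F_X^{1/2}\leq F_Y^{1/2}+\tau$ on $S\times[0,1]$ for some $\tau\geq0$. Then $\dist(X,A_2(Y))\leq C\tau^{2\beta}$.
\end{lemma}
\begin{proof}
Let $T=(2\tau)^{2\beta}M_2$, with $M_2$ from Theorem~\ref{t:maximal}, and let $Z=X+T\one$. Then $\Eb[T]\leq C\tau^{2\beta}$. Fix $c\in S$ and $\eta\leq1$, and write $F=F_X(c,\eta)\in[0,1]$. If $F=0$, then $F_Z(c,\eta)=0$. Otherwise $\eta>0$, and with $\gamma=\min(1,2\tau F^{-1/2})$ the assumption gives
\[
F_Y(c,\eta)\geq(F^{1/2}-\tau)_+^2\geq(1-\gamma)F .
\]
Since $2\beta\leq1$ and $\beta\leq\theta$, the maximal inequality yields
\[
\gamma\,(\eta-\ip cX)_+\leq\gamma F^\theta M_2\leq\gamma^{2\beta}F^\beta M_2\leq T .
\]
It follows that $(\eta-\ip cZ)_+\leq(1-\gamma)(\eta-\ip cX)_+$, and hence $F_Z(c,\eta)\leq F_Y(c,\eta)$. By Lemma~\ref{l:basic}(ii), $Z\in A_2(Y)$.
\end{proof}

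\begin{theorem}
\label{t:sample}
Let $X$ and $Y$ range over the random vectors with values in $Q$, and recall that $\beta=\min\big(\frac12,\frac2{d+1}\big)$. The following statements hold for every $n\geq1$.
\begin{itemize}
\item[\rm(i)] For every $Y$, \ $\Eb\sup_X\big|\dist(X,A_2(\hat Y_n))-\dist(X,A_2(Y))\big|\leq Cn^{-\beta}$.
\item[\rm(ii)] For every $X$ and $Y$, \ $\Eb\big|\dist(\hat X_n,A_2(\hat Y_n))-\dist(X,A_2(Y))\big|\leq Cn^{-\beta}$.
\item[\rm(iii)] Every estimator $\hat\Delta$ based on independent samples of size $n$ from $X$ and from $Y$ satisfies
\[
\sup_{X,Y}\ \Eb\big|\hat\Delta-\dist(X,A_2(Y))\big|\geq\frac{n^{-\beta}}{C\,d}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
We first show that the distance may be computed with dominating vectors that take values in $2Q$. Given $Z\in A_2(Y)$ coupled with $X$, let $Z'=X+\min(1,\|Z-X\|)\one$. At every sample point, either $Z'\geq Z$ or $Z'\geq\one$. Hence $F_{Z'}\leq F_Z$ for $\eta\leq1$, and $Z'\in A_2(Y)$ by Lemma~\ref{l:basic}(ii). Moreover, $\|Z'-X\|\leq\|Z-X\|$.

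(i) Let $\tau$ be the variable of Lemma~\ref{l:deviation} for $V=Y/2$. If $Z\in A_2(Y)$ takes values in $2Q$, then Lemma~\ref{l:relative}, applied to $Z/2$ and $\hat Y_n/2$, gives $\dist(Z,A_2(\hat Y_n))\leq C\tau^{2\beta}$. The same holds with $Y$ and $\hat Y_n$ interchanged. By the triangle inequality, the supremum in (i) is at most $C\tau^{2\beta}$. Finally, $\Eb[\tau^{2\beta}]\leq(Cd/n)^\beta$, and $d^\beta\leq2$.

(ii) Put $\Phi(X)=\dist(X,A_2(Y))$. In view of (i), it suffices to bound $\Eb|\Phi(\hat X_n)-\Phi(X)|$. Choose $Z\in A_2(Y)$ with values in $2Q$ such that $\Eb\|Z-X\|\leq\Phi(X)+n^{-1/2}$. We realize the sample as a part of $n$ independent copies $(X^i,Z^i)$ of $(X,Z)$. Then
\[
\Phi(\hat X_n)\leq\frac1n\sum_{i=1}^n\|Z^i-X^i\|+\dist(\hat Z_n,A_2(Y)).
\]
The average has standard deviation at most $n^{-1/2}$. Since $F_Z\leq F_Y$, Lemmas \ref{l:deviation} and \ref{l:relative}, applied to the halved vectors, bound the expected value of the last term by $Cn^{-\beta}$. Thus
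\[
\Eb\big[(\Phi(\hat X_n)-\Phi(X))_+\big]\leq Cn^{-\beta}.
\]
A mixture of dominating distributions is dominating, and $W$ is jointly convex under mixtures. Hence $\Phi$ is a convex function of the distribution. It is also 1-Lipschitz with respect to $W$, so Jensen's inequality gives $\Eb[\Phi(\hat X_n)]\geq\Phi(X)$. The expected negative part of the difference is therefore no larger than its expected positive part, and (ii) follows.

(iii) We use Le Cam's two-point bound \cite[Chapter 2]{Tsybakov}: if two distributions of the data have total variation distance at most $1/2$ and the estimated values differ by $a$, then every estimator has expected error at least $a/4$ under one of them.

First let $X=0$ and $Y=\xi\one$, where $\xi$ is a Bernoulli variable with mean $p$. Then $\dist(X,A_2(Y))=p$, because $p\one$ dominates $Y$ and every dominating vector has mean at least $p\one$. By Pinsker's inequality, the two-point bound applies to $p=\frac12$ and $p=\frac12+\frac1{4\sqrt n}$. It gives the lower bound $n^{-1/2}/16$.

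Next take $X$, $Y=V$, and $h$ from the proof of Theorem~\ref{t:lower} with $\delta=1/(128n)$. Let $Y'$ equal $0$ with probability $8\delta$ and be distributed as $V$ otherwise. We have $F_X(c,\eta)=0$ for $\eta\leq1/8$. For $1/8\leq\eta\leq1$, inequality \eqref{e:doubling} and $e/3\leq1-8\delta$ give
\[
F_X(c,\eta)=\tfrac13F_V(c,\eta+h)\leq\tfrac e3F_V(c,\eta)+\delta\leq(1-8\delta)F_V(c,\eta)+8\delta\eta=F_{Y'}(c,\eta).
\]
Hence $\dist(X,A_2(Y'))=0$, while $\dist(X,A_2(Y))\geq\delta^\theta/(411d)$. The samples from $Y$ and from $Y'$ have total variation distance at most $8\delta n=1/16$. This gives the lower bound $n^{-\theta}/(Cd)$. The two bounds together prove (iii).
\end{proof}

Statement (i) is uniform in the outcome. If $G(x)$ and $Y$ take values in $Q$, then replacing the benchmark by a sample changes the objective of \eqref{p:relaxed}, uniformly in $x$, by at most $C\alpha n^{-\beta}$ in expectation. This requires no structure of the decision set $\Xc$.

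For comparison, the distance for the multivariate convex order is a supremum over Lipschitz convex functions \cite{GRST}. The entropy bound of \cite{Bronshtein} then gives the rate $n^{-2/d}$ for $d\geq5$. In these dimensions, the distance for the scalarized order is strictly harder to estimate, although that order is generated by a finite-dimensional family of functions.

\section{First-order dominance}
\label{s:first}

Lemma~\ref{l:correction} does not apply to the first order. We replace it by a randomized correction.

\begin{theorem}
\label{t:first}
Let $X$ and $Y$ take values in $Q$. If $d\geq4$, then
\[
\dist(X,A_1(Y))\leq C\,\D_1(X,Y)^{2/(d+1)} .
\]
If $d\in\{2,3\}$, then $\dist(X,A_1(Y))\leq C_s\D_1(X,Y)^s$ for every $s\in(0,1/2)$, where $C_s$ depends only on $s$. In no dimension $d\geq2$ does such a bound hold with an exponent greater than $\beta$.
\end{theorem}
\begin{proof}
Let $m=d-1$. We take $a=2/m$ if $d\geq4$, and any $a\in(0,1)$ otherwise. Fix $\delta>\D_1(X,Y)$, and put $h=\delta^{a/(1+a)}$ and $\eps=\delta/h$, so that $\eps^a=h$. By \eqref{e:D1} and the monotonicity of distribution functions,
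\begin{equation}
\label{e:shift}
H_Y(c,\eta+h)\geq\big(H_X(c,\eta)-\eps\big)_+ .
\end{equation}
Let $\xi$ be uniform on $(0,1)$ and independent of $X$. With $M_1$ from Theorem~\ref{t:maximal}, define
\[
T=\min\big(2,\ (1+M_1)(\eps/\xi)^{2/m}\big),\qquad Z=X+(h+T)\one .
\]
Fix $c\in S$ and $\eta\leq1$ with $p=H_X(c,\eta)>0$. If $\xi\leq\eps/p$, then \eqref{e:maximal} shows that $T>\eta-\ip cX$. Therefore, by \eqref{e:shift},
\[
H_Z(c,\eta+h)\leq P\big(\ip cX\leq\eta,\ \xi>\eps/p\big)=(p-\eps)_+\leq H_Y(c,\eta+h).
\]
The inequality between the outer terms is trivial if $p=0$ or $\eta>1$. Thus $Z\in A_1(Y)$. Since $am/2\leq1$, we have $T\leq2(1+M_1)^{am/2}(\eps/\xi)^a$, and hence
\[
\Eb[T]\leq\frac{2h}{1-a}\,\Eb\big[(1+M_1)^{am/2}\big].
\]
By Theorem~\ref{t:maximal}, the right side is at most $Ch$ for $d\geq4$ and at most $C_ah$ for $d=2,3$. The exponent $a/(1+a)$ equals $\theta$ in the first case and ranges over $(0,1/2)$ in the second. Letting $\delta\downarrow\D_1(X,Y)$ proves the upper bounds.

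For $d\geq3$, we have $\beta=\theta$, and the last statement follows from Theorem~\ref{t:lower}. It remains to exclude exponents greater than $1/2$ for $d=2$. We use the coordinates $u=x_1-x_2$ and $y=(x_1+x_2)/2$. The weight $c=(\frac12-b,\frac12+b)$, $|b|\leq\frac12$, and the level $\eta$ correspond to the line $y=\eta+bu$.

Let $N=2^L$ with an integer $L\geq1$, and put $h=1/(4N)$ and $y_i(u)=2ih(1+u)$. The strips
\[
\Sigma_i=\{(u,y):0\leq u\leq1,\ y_i(u)\leq y<y_i(u)+h\},\quad 1\leq i\leq N,
\]
are disjoint. Consider the vertical segments
\begin{align*}
I_i&=\{0\}\times[y_i(0),\,y_i(0)+h),&&1\leq i\leq N,\\
J_{ik}&=\{2^{-k}\}\times[y_i(2^{-k})+h,\,y_{i+1}(2^{-k})),&&0\leq i\leq N,\quad0\leq k\leq L+2 .
\end{align*}
Let $X$ have mass $p$ at the lower end of each $I_i$ and mass $2p$ at the upper end of each $J_{ik}$. Let $Y$ have the same masses at the opposite ends. The normalizing constant $p$ is of order $1/(NL)$. For any line, $H_X-H_Y$ equals $p$ times the number of segments $I_i$ that the line meets, minus $2p$ times the number of segments $J_{ik}$ that it meets.

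Suppose that a line meets $I_i$ and that $\phi=b-2ih$ satisfies $|\phi|>h$. Its height above $y_i(u)$ is $t+\phi u$ with $0\leq t<h$. Let $k\geq0$ be the smallest index such that $t+\phi2^{-k}\in[-h,2h)$. Since $|\phi|\leq1$, we have $k\leq L+2$. This value does not lie in $[0,h)$. For $k=0$, that would contradict $|\phi|>h$. For $k\geq1$, it would give
\[
t+\phi2^{1-k}=2(t+\phi2^{-k})-t\in(-h,2h),
\]
contrary to the choice of $k$. Hence the line meets $J_{ik}$ or $J_{i-1,k}$. Each segment $J_{ik}$ arises in this way from at most two segments $I_i$, so all these positive contributions are cancelled. For fixed $b$, at most two indices satisfy $|b-2ih|\leq h$, and each contributes on an interval of levels of length $h$. By \eqref{e:D1}, $\D_1(X,Y)\leq2ph$.

Now let $Z\in A_1(Y)$ be coupled with $X$, and put $T=\|Z-X\|$. For $b=2ih$ and $2ih\leq\eta<2ih+h$, the line runs inside $\Sigma_i$ and meets only the segment $I_i$. Thus
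\[
p\leq H_X(c,\eta)-H_Z(c,\eta)\leq P\big(\ip cX\leq\eta<\ip cX+T\big).
\]
Integration in $\eta$ shows that the set $\{t\in[0,T):X+t\one\in\Sigma_i\}$ has expected length at least $ph$. The strips are disjoint, so $\Eb[T]\geq Nph=p/4$.

A fixed translation and dilation bring all atoms into $Q$. We obtain pairs with $\D_1(X,Y)\leq C/(N^2L)$ and $\dist(X,A_1(Y))\geq1/(CNL)$. Letting $L\to\infty$ excludes every exponent greater than $1/2$.
\end{proof}

Theorem~\ref{t:first} does not decide whether the exponent $1/2$ itself is admissible for first-order dominance in dimensions two and three. We also leave open whether the factor $1/d$ in the lower bounds of Theorems \ref{t:lower}--\ref{t:sample} can be removed.

\begin{thebibliography}{99}

\bibitem{ACJ} A. Alfonsi, J. Corbetta, and B. Jourdain. Sampling of probability measures in the convex order by Wasserstein projection. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56:1706--1729, 2020.

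\bibitem{BBLZ} J. Backhoff, M. Beiglb\"ock, Y. Lin, and A. Zalashko. Causal transport in discrete time and applications. \emph{SIAM J. Optim.}, 27:2528--2562, 2017.

\bibitem{BL} I. B\'ar\'any and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35:274--291, 1988.

\bibitem{BG} S. G. Bobkov and F. G\"otze. Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance. Preprint, 2024.

\bibitem{Bronshtein} E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17:393--398, 1976.

\bibitem{BI} E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.}, 16:852--853, 1975.

\bibitem{DR03} D. Dentcheva and A. Ruszczy\'nski. Optimization with stochastic dominance constraints. \emph{SIAM J. Optim.}, 14:548--566, 2003.

\bibitem{DR08} D. Dentcheva and A. Ruszczy\'nski. Stochastic dynamic optimization with discounted stochastic dominance constraints. \emph{SIAM J. Control Optim.}, 47:2540--2556, 2008.

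\bibitem{DR09} D. Dentcheva and A. Ruszczy\'nski. Optimization with multivariate stochastic dominance constraints. \emph{Math. Program.}, 117:111--127, 2009.

\bibitem{DRbook} D. Dentcheva and A. Ruszczy\'nski. \emph{Risk-Averse Optimization and Control: Theory and Methods}. Springer, 2024.

\bibitem{DW} D. Dentcheva and E. Wolfhagen. Optimization with multivariate stochastic dominance constraints. \emph{SIAM J. Optim.}, 25:564--588, 2015.

\bibitem{DY} D. Dentcheva and Y. Yi. Relaxation of stochastic dominance constraints via optimal mass transport. arXiv:2509.05744, 2025.

\bibitem{Dudley} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10:227--236, 1974.

\bibitem{GS} C. Gollier and H. Schlesinger. Arrow's theorem on the optimality of deductibles: a stochastic dominance approach. \emph{Econom. Theory}, 7:359--363, 1996.

\bibitem{GRST} N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.}, 273:3327--3405, 2017.

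\bibitem{HM} T. Homem-de-Mello and S. Mehrotra. A cutting-surface method for uncertain linear programs with polyhedral stochastic dominance constraints. \emph{SIAM J. Optim.}, 20:1250--1273, 2009.

\bibitem{HHM} J. Hu, T. Homem-de-Mello, and S. Mehrotra. Sample average approximation of stochastic dominance constrained programs. \emph{Math. Program.}, 133:171--201, 2012.

\bibitem{KKRW} J. Kim, Y.-H. Kim, Y. Ruan, and A. Warren. Statistical inference of convex order by Wasserstein projection. arXiv:2406.02840, 2024.

\bibitem{Light} B. Light. Tractable relaxations of multivariate stochastic dominance via optimal transport and CVaR. arXiv:2607.29560, 2026.

\bibitem{LX} Y. Liu and H. Xu. Stability analysis of stochastic programs with second order dominance constraints. \emph{Math. Program.}, 142:435--460, 2013.

\bibitem{Minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.

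\bibitem{MS} A. M\"uller and D. Stoyan. \emph{Comparison Methods for Stochastic Models and Risks}. Wiley, 2002.

\bibitem{MW} A. M\"uller and J. Wiesel. Almost stochastic dominance via optimal transport. arXiv:2607.28215, 2026.

\bibitem{NWS} J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

\bibitem{Rioux} G. Rioux, A. Nitsure, M. Rigotti, K. Greenewald, and Y. Mroueh. Multivariate stochastic dominance via optimal transport and applications to models benchmarking. arXiv:2406.06425, 2024.

\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
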